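# The Exact Price of Few Domains under Random Latent Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

How many domains does it take to discover $k$ classes without labels? Roberts et al. (2022) identify the classes under Latent Label Shift (LLS) from $r\ge k$ domains. We determine what is lost when $r$ is only of order $\log k$. We assume that the unlabeled distributions are known exactly and that each class puts a fixed share $\epsilon$ of its mass on anchors. We also assume that the label marginals are drawn, independently of the class conditionals, from a symmetric Dirichlet law with fixed parameter $a\ge1$. Outside the anchors, the classes may overlap arbitrarily. As $k\to\infty$ with $(\log k)/r\to R\in(0,\infty)$, the minimax loss of balanced accuracy relative to the Bayes classifier converges to $(1-\epsilon)\Phi_a(R)$, where $\Phi_a$ is given by an entropic variational formula. Once $a$ exceeds a constant depending on $R$, the loss is
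$$(1-\epsilon)\,(1-k^{-1/r})+o(1).$$
The upper bound comes from an algorithm that never sees the label marginals, and the lower bound holds even if they are revealed. No other law for the marginals reduces the displayed loss by more than a factor of 16.

## 1 Introduction

Categories are often far more numerous than the environments in which they can be observed. An acoustic survey may record thousands of species at a few dozen sites. Calls of one species become more or less common together from site to site, and this offers a way to group them without labels. But can a few sites tell so many species apart? And what happens to a call that several species could have made?

Roberts et al. [1] formalized this source of information as *Latent Label Shift*: the marginals $p_d(y)$ depend on the domain $d$, while $p(x|y)$ does not. Their proof writes the domain discriminator $q(d|x)$ as a linear image of the class posterior, finds the linear map from anchor sets, and inverts it. Inversion requires $r\ge k$, and they list this requirement among the assumptions to relax. When $r<k$, different posteriors have the same image.

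In this paper, we measure the resulting cost in classification accuracy. We draw the marginals from the Dirichlet generator of [1], with a fixed per-class parameter $a\ge 1$, and assume that anchors carry a fixed share of each class. As in the theory of [1], the unlabeled distributions are known exactly. All limits are taken as $k\to\infty$ with $r$ proportional to $\log k$.

First, we find the exact limit of the minimax excess risk (Theorem 1). For marginals drawn uniformly from the simplex, our results imply that $2.32\,\eta^{-1}\log k$ domains suffice to come within $\eta$ of Bayes accuracy. This is an exponential reduction from $k$.

Then, we evaluate the limit (Theorem 2). For all sufficiently large fixed $a$, geometrically decaying posteriors are the hardest, and the loss on the non-anchor share is $1-k^{-1/r}$. In this range, the strength of the shift has no effect on the answer.

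Finally, we show that no other pattern of shifts, random or designed, improves on this value by more than a constant factor (Theorem 3).

The proofs reveal a threshold in the largest posterior probability of an input. Above the threshold, a nearly optimal class can be recovered regardless of how the remaining probability is spread. Just below it, the remaining probability can be spread so that every learner has vanishing accuracy.

## 2 Related Work

**Learning from Unlabeled Mixtures.** Identification under LLS [1] builds on separable matrix factorization and topic modeling [2, 3]. More recently, Bonnet-Guerrini et al. [4] recover the posterior simplex from a classifier of mixture identity, with as many mixtures as classes or more. Fan et al. [5] obtain optimal rates for demixing densities with anchor regions, and Kanamori et al. [6] identify unlabeled mixtures through marginal independence. We know of no earlier characterization of the risk for arbitrarily overlapping classes with fewer domains than classes.

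**Low-Dimensional Embeddings and Sketches.** With a *known, designed* embedding, $\log_2k$ dimensions determine the mode of a distribution that has a majority class [7]. Count-Min [8] finds entries of size $\eta$ from $O(\eta^{-1}\log k)$ known random measurements. Lower bounds for sketches use vectors with geometrically spaced scales [9, 10]. These results explain the order $\eta^{-1}\log k$. Our Theorem 3 adapts the geometric idea, using the entropy identity for self-similar measures (see [11]). **Key differences:** our measurement matrix is unknown and must be learned from unlabeled inputs, we impose no margin or low-noise condition, and we obtain the exact risk.

**Multiple Access Channels.** Jin et al. [12] treat sparse recovery as communication over a multiple access channel, and find the sharp number of known measurements for fixed sparsity in Gaussian noise. We borrow this view. We also use minimum description length decoding [13] and a fractional-moment method from channel resolvability [14]. Our problem has no external noise. The interference comes from the remaining classes, is non-Gaussian, and is chosen by an adversary.

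## 3 Latent Label Shift Setup

**Notation.** Logarithms are natural, $h$ is differential entropy, and $e_y$ is a coordinate vector. We write $|u|$ for the Euclidean norm. For $b\in\mathbb R^r$, we set $\|b\|=|b|/\sqrt r$ and let $\bar b$ be the mean of its entries. The input space is $\mathbb N$ or a Euclidean space, and distributions are given by mass or density functions.

**Definition 1** (LLS [1]). There are class conditionals $p(x|y)$, $y\in[k]$, and a $k\times r$ matrix $Q$ with entries $Q_{yd}=p_d(y)$. Domain $d$ has input distribution $p_d(x)=\sum_yQ_{yd}\,p(x|y)$.

Let $q=r^{-1}\sum_dp_d$ be the pooled distribution, and let $f(x)_d=q(d|x)=p_d(x)/(rq(x))$ be the domain discriminator. Under a uniform class prior, the input distribution and the posterior are
$$p_0(x)=\frac1k\sum_yp(x|y),\qquad w_y(x)=\frac{p(x|y)}{k\,p_0(x)}.$$

**Excess risk.** A learner receives $p_1,\dots,p_r$ and returns a classifier $c$ with values in $[k]$, possibly using randomness. Labels matter only up to a permutation $\pi$, so its loss of balanced accuracy is
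$$\mathcal E(c)=\min_\pi\ \mathbb E_{X\sim p_0}\Big[\max_yw_y(X)-w_{\pi(c(X))}(X)\Big].$$

**Additional assumptions.** The constants $\epsilon\in(0,1)$, $a\ge1$ and $R\in(0,\infty)$ are fixed and known, and $k$ is known.

- **A.1** For each $y$, the anchor set $A_y=\{x:w_y(x)=1\}$ has probability at least $\epsilon$ under $p(\cdot|y)$.
- **A.2** After the class conditionals are fixed, the columns of $Q$ are drawn independently from $\mathrm{Dir}(a,\dots,a)$.
- **A.3** $k\to\infty$ and $(\log k)/r\to R$.

The minimax excess risk is $\mathcal E^*_{k,r}=\inf\sup\mathbb E\,\mathcal E(c)$. The infimum is over learners, and the supremum is over class conditionals satisfying A.1.

A.1 is the anchor condition of [1] with pooled anchor mass of order $1/k$ per class. A.2 is their generator with $\alpha=ak$ and without their condition-number filter. Under A.2, the pooled label marginal has expected total variation distance at most $1/(2\sqrt{ar})$ from uniform. Scoring on the pooled distribution would therefore give the same limit.

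**Entropy of a posterior profile.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi=(G-a)/\sqrt a$, where $G\sim\mathrm{Gamma}(a,1)$. For $u\in\ell_2$, define
$$Z(u)=\sum_ju_j\xi_j,\qquad H(u)=h(Z(u)),\qquad N(u)=\frac{e^{2H(u)}}{2\pi e},$$
with $H(0)=-\infty$. Write $\nu_a=N(e_1)\in(0,1]$, so that $\nu_1=e/(2\pi)$. Let $\sigma^tu=(u_{t+1},u_{t+2},\dots)$.

Let $\mathcal K$ be the set of nonincreasing nonnegative sequences with sum at most 1. It is compact in $\ell_2$, since $u_j\le1/j$. Call $u\in\mathcal K$ *feasible* if
$$N(\sigma^tu)\ge e^{-2Rt}N(u)\quad\text{for all }t\ge1,\tag{1}$$
and set
$$\Phi_a(R)=\sup\{u_1:u\text{ is feasible}\}.$$
Naming $t$ classes costs $tR$ nats per domain. Condition (1) says that subtracting the $t$ likeliest classes never saves more entropy than this.

## 4 Theoretical Analysis

We first identify the limiting risk, then evaluate it, and finally compare it with other patterns of shift.

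**Theorem 1.** *Under A.1–A.3,*
$$\mathcal E^*_{k,r}\longrightarrow(1-\epsilon)\,\Phi_a(R).$$
*The limit is the same if the learner is also given $Q$.*

**Theorem 2.** *For all $a\ge1$ and $R>0$,*
$$1-e^{-R}\le\Phi_a(R)\le1-e^{-R/\nu_a}.$$
*There is an absolute constant $C$ such that $\Phi_a(R)=1-e^{-R}$ whenever $a\ge C(1-e^{-R})^{-4}$. In that case, under A.1–A.3,*
$$\mathcal E^*_{k,r}=(1-\epsilon)(1-k^{-1/r})+o(1).$$

For $a=1$, the upper bound is at most $2\pi R/e<2.32R$, which gives the figure in the introduction.

**Theorem 3.** *Assume A.1 and A.3, and replace the Dirichlet law in A.2 by any law on $k\times r$ column-stochastic matrices, possibly a point mass. Even if the learner is given $Q$,*
$$\liminf\mathcal E^*_{k,r}\ge\tfrac1{16}(1-\epsilon)(1-e^{-R}).$$

The arguments rest on five lemmas, proved in Appendix A. The first collects properties of $H$. We need $a\ge1$ because it makes $\xi$ log-concave.

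**Lemma 1.**

1. *$N(cu)=c^2N(u)$ and $\nu_a|u|^2\le N(u)\le|u|^2$. If $u,u'$ have disjoint supports, then $N(u+u')\ge N(u)+N(u')$.*
2. *If $0\le u'\le u$ coordinatewise and $u'\ne u$, then $N(u')<N(u)$.*
3. *$N$ is uniformly continuous on bounded subsets of $\ell_2$.*
4. *For $u\neq0$ and $\gamma>0$, there is a Lipschitz $\varphi:\mathbb R\to\mathbb R$ with $\int e^{-\varphi}=1$ and $\mathbb E\varphi(Z(u))<H(u)+\gamma$.*

The next lemma shows that geometric sequences are extremal when $N(u)$ is replaced by $|u|^2$. They remain *exactly* extremal under small perturbations, which is why Theorem 2 is an equality at finite $a$.

**Lemma 2.** *Let $\lambda=1-\theta\in(0,1)$ and $g_j=g_1\lambda^{j-1}$ with $g_1>0$. Let $u$ be nonnegative, nonincreasing and summable. Put*
$$E_t=\sum_{j>t}(u_j^2-g_j^2),\qquad F_t=\sum_{j>t}|u_j^2-g_j^2|.$$
*Suppose that $0\le\delta\le\theta^2/36$, that $E_0\le\delta F_0$, and that $E_t\ge-\delta F_t$ for all $t\ge0$. Then $u_1\le\theta\sum_ju_j$.*

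Entropy power is a perturbation of the required kind.

**Lemma 3.** *There is an absolute constant $C'$ such that, for $a\ge10$ and nonnegative $u,u'\in\ell_2$,*
$$\big|N(u)-N(u')-(|u|^2-|u'|^2)\big|\le\frac{C'}{\sqrt a}\sum_j|u_j^2-u_j'^2|.$$

For the lower bounds, we reduce class discovery to a guessing problem about one input.

**Lemma 4.** *Let $Q$ have any law. Let $W$ be a random probability vector, independent of $Q$, with $\mathbb EW_y=1/k$ for all $y$. Even for learners given $Q$,*
$$\mathcal E^*_{k,r}\ge(1-\epsilon)\inf_{\hat y}\mathbb E\Big[\max_yW_y-W_{\hat y(Q,\,Q^\top W)}\Big].$$

We also need a nearly optimal profile that satisfies (1) with room to spare.

**Lemma 5.** *For every $\eta>0$, there are $R'<R$ and a positive $u\in\mathcal K$ with $\sum_j u_j<1$ and $u_1\ge\Phi_a(R)-\eta$ such that, for all large $J$,*
$$H(u_{t+1},\dots,u_J)\ge H(u)-tR'\qquad(1\le t<J).$$

*Proof sketch of Theorem 1* (full proof in Appendix B). After rescaling, $f(x)$ is typically close to a combination of $k$ independent random vectors with weights $w(x)$. Its normalized squared length is then close to $|w(x)|^2$, so long outputs reveal nearly pure inputs. These supply an approximate dictionary of classes. If $\max_yw_y(x)>\Phi_a(R)$, then (1) fails, and naming a few dictionary elements shortens the description of $f(x)$. We show that the shortest description uses only correct elements and contains a nearly optimal class. Conversely, we assign the weights of Lemma 5 to random classes, and show that none of these classes can be guessed, even from exact observations.

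*Proof of Theorem 2.* Let $\lambda=e^{-R}$. The sequence $u_j=(1-\lambda)\lambda^{j-1}$ satisfies $\sigma^tu=\lambda^tu$, so it is feasible. This gives the lower bound.

Now let $u\ne0$ be feasible and put $V_t=|\sigma^tu|^2$, which is positive. By Lemma 1(1) and concavity,
$$e^{2Rt}\ge\frac{N(u)}{N(\sigma^tu)}\ge1+\nu_a\Big(\frac{V_0}{V_t}-1\Big)\ge\Big(\frac{V_0}{V_t}\Big)^{\nu_a}.$$
Lemma 2, with ratio $e^{-R/\nu_a}$, $|g|=|u|$ and $\delta=0$, gives $u_1\le1-e^{-R/\nu_a}$.

For the equality, take ratio $\lambda=e^{-R}$ and scale $g$ so that $N(g)=N(u)$. Then (1) reads $N(\sigma^tu)\ge N(\sigma^tg)$, with equality at $t=0$. By Lemma 3, the hypotheses of Lemma 2 hold with $\delta=C'/\sqrt a$, provided that $a\ge10$ and $C'/\sqrt a\le(1-\lambda)^2/36$. Hence $u_1\le1-\lambda$. ∎

## 5 A Description-Length Framework

We now describe a learner that comes within any prescribed constant of the limit in Theorem 1. It uses only samples from $q$ and evaluations of $f$. Its parameters $T,\kappa,\gamma,\delta$ are fixed in Appendix B and do not depend on $k$.

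**Discriminate.** Represent $x$ by $v(x)=\sqrt a\,(rf(x)-\mathbf 1)$.

**Collect.** Sample inputs, keep those whose representation is about as long as that of a typical anchor, and remove near duplicates.

**Describe.** Put $H_\gamma=\max\{H,\log\gamma\}$. Fix a finite family $\Psi$ of Lipschitz functions with $\int e^{-\varphi}=1$ such that
$$\min_{\varphi\in\Psi}\mathbb E\varphi(Z(u))<H_\gamma(u)+\gamma\qquad\text{for all }u\in\mathcal K.\tag{2}$$
Such a family exists by compactness. Indeed, Lemma 1(4) supplies a function for each $u\ne0$, a narrow Laplace density serves for $u=0$, and each function works on an open set of $u$. Define the description length of $b\in\mathbb R^r$ by
$$\ell(b)=\max\Big\{\log\gamma,\ \min_{\varphi\in\Psi}\frac1r\sum_d\varphi(b_d)\Big\}.$$
It is Lipschitz in $\|\cdot\|$, with a constant independent of $r$ and $\delta$.

**Algorithm 1 (Training)**

1. Draw a $\mathrm{Poisson}(k\sqrt r)$ number of independent inputs from $q$.
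2. Keep those with $1-\delta\le\|v(x_i)\|^2\le2$.
3. Choose a maximal subset whose representations are pairwise more than $10\delta$ apart. Call its elements *prototypes*.
4. Give the prototypes distinct labels in $[k]$. If there are more than $k$, label a uniformly random subset of size $k$.

**Algorithm 2 (Prediction at $x$)**

1. Over lists $L$ of at most $T$ distinct prototypes and coefficients $\beta_i\in\delta\mathbb Z\cap[0,1]$, minimize the cost
$$\ell\Big(v(x)-\sum_{i\in L}\beta_iv(x_i)\Big)+(R+\kappa)|L|.$$
2. Return the label of a prototype with the largest coefficient. If the list is empty or that prototype has no label, return 1.

A prediction examines at most $k^{T+o(1)}$ candidates in expectation.

## 6 Conclusion

Under random label shift with anchors of fixed mass, approximate class discovery needs only logarithmically many domains. Its exact cost is set by a comparison between the entropy that a class contributes to the discriminator and the cost of naming that class. Ignorance of the label marginals adds nothing to this cost in the limit.

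### 6.1 Future Work and Limitations

**Assumptions.** Our upper bound needs the shift to be independent of the class conditionals, and it needs more anchor mass than [1] does. The condition $a\ge1$ excludes the sparse marginals used in most experiments of [1].

**Theory.** We do not bound the number of samples needed to learn $f$, and we give no useful bound on $T$. Theorem 1 is exact for every $a\ge1$, but we prove the closed form only for $a\ge C(1-e^{-R})^{-4}$. We do not know whether it extends to $a=1$.

## References

[1] M. Roberts, P. Mani, S. Garg, Z. C. Lipton. Unsupervised learning under latent label shift. NeurIPS, 2022.

[2] D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? NIPS, 2003.

[3] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

[4] R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen, V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

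[5] J. Fan, Z. T. Ke, Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457.

[6] T. Kanamori, Y. Hirose, S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

[7] E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.

[8] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

[9] K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. SODA, 2010.

[10] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS, 2011.

[11] D.-J. Feng, H. Hu. Dimension theory of iterated function systems. Comm. Pure Appl. Math., 2009.

[12] Y. Jin, Y.-H. Kim, B. D. Rao. Support recovery of sparse signals. arXiv:1003.0888.

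[13] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory, 1991.

[14] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inf. Theory, 2006.

[15] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[16] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[17] M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat., 2010.

[18] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. High Dimensional Probability VII, 2016.

[19] Y. Yu. On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables. Adv. Appl. Probab., 2008.

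## A Proofs of Lemmas

We use the following published facts about real random variables.

- **F1** [15]. The entropy power $e^{2h}/(2\pi e)$ is superadditive over independent sums and is at most the variance. Its product with the Fisher information is at least 1.
- **F2** [16, 17]. Log-concavity is preserved by independent sums and nondegenerate weak limits. For such limits, the densities converge almost everywhere. A centered log-concave density of variance 1 is at most $\min\{1,Ce^{-c|z|}\}$, for absolute constants $C,c>0$.
- **F3** [18]. If $X$ has log-concave density $p$, then $\operatorname{Var}\log p(X)\le1$, and $\int p^{1+s}\le\exp(-s\,h(X)+s^2/2)$ for $s\ge0$.

In particular, $Z(u)$ is log-concave for every $u\ne0$. Also $\mathbb EZ(u)^4\le9|u|^4$, because $\mathbb E\xi^4=3+6/a$.

**Proof of Lemma 1.** Part 1 follows from F1.

For part 2, we use the convex-order argument of [19]. Assume $u'\ne0$, the other case being trivial. Let $\varphi_0$ be the negative log-density of $Z(u)$, taken convex and lower semicontinuous. It is bounded below. For $X$ independent of $\xi$, the map $t\mapsto\mathbb E\varphi_0(X+t\xi)$ is convex, and it is minimized at 0 by Jensen's inequality. It is therefore nondecreasing on $[0,\infty)$. Lowering one coordinate at a time and applying Fatou's lemma gives $\mathbb E\varphi_0(Z(u'))\le H(u)$. The two laws have different variances, so Gibbs' inequality is strict: $H(u')<\mathbb E\varphi_0(Z(u'))$.

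For part 3, take bounded sequences $u^n,u'^n$ with $|u^n-u'^n|\to0$. Along a subsequence, $Z(u^n)$ and $Z(u'^n)$ have a common weak limit. Their variances converge to its variance, by the fourth moment bound. If the limit is degenerate, both entropy powers tend to 0. Otherwise, F2 and dominated convergence show that both entropies tend to the entropy of the limit.

For part 4, let $\varphi_M(z)=\inf_{z'}\{\varphi_0(z')+M|z-z'|\}$. These Lipschitz functions increase to $\varphi_0$. By F2, they share a lower bound of the form $c|z|-C$ for large $M$, so $\int e^{-\varphi_M}\to1$. Take $\varphi=\varphi_M+\log\int e^{-\varphi_M}$ with $M$ large. ∎

**Proof of Lemma 2.** Put $b_0=0$, $b_j=1/(u_j+g_j)$ and $\Delta_t=b_{t+1}-b_t\ge0$. Exchanging the order of summation gives
$$D:=\sum_j(u_j-g_j)=\sum_{t\ge0}\Delta_tE_t,\qquad L:=\sum_j|u_j-g_j|=\sum_{t\ge0}\Delta_tF_t.$$
Set $M=\sum_t\Delta_t|E_t|$. The hypothesis gives $D\le M\le D+2\delta L$.

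Suppose $u_j<g_j$. Since $u$ is nonincreasing,
$$\frac{\Delta_j}{b_j}\ge\frac{\theta g_j}{u_j+g_j}\ge\frac\theta2,\qquad\frac{\Delta_{j-1}}{b_j}\ge1-\frac{u_j+g_j}{u_j+g_j/\lambda}\ge\frac\theta2.$$
(For $j=1$ the second ratio equals 1.) Therefore
$$g_j-u_j=b_j|E_{j-1}-E_j|\le\frac2\theta\big(\Delta_{j-1}|E_{j-1}|+\Delta_j|E_j|\big).$$
Summing over such $j$ yields $L=D+2\sum_j(g_j-u_j)_+\le9M/\theta$. Hence $D\ge(\theta/9-2\delta)L$.

Also $u_1-g_1=b_1(E_0-E_1)\le2\delta b_1F_0\le2\delta L$. Since $g_1=\theta\sum_jg_j$,
$$u_1-\theta\sum_ju_j=(u_1-g_1)-\theta D\le(4\delta-\theta^2/9)L\le0.\qquad∎$$

**Proof of Lemma 3.** It suffices to show that
$$\frac{\partial N}{\partial(u_j^2)}=1+O(a^{-1/2})\tag{3}$$
with an absolute constant, for positive vectors $u$ of any finite length $m$. We can then integrate along a segment in the squared coordinates and extend by Lemma 1(3). By homogeneity, assume $|u|=1$.

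Let $p$ be the density of $Z=Z(u)$, and put $\rho=-p'/p$. The variable $\sum_ju_jG_j$ is a $\mathrm{Gamma}(ma)$ variable times an independent $B=\sum_ju_jD_j\in[\min u,\max u]$, where $D$ is Dirichlet. Its density is thus $y^{ma-1}\mathbb E[B^{-ma}e^{-y/B}]/\Gamma(ma)$. It decays exponentially and vanishes to order at least 9 at the origin, locally uniformly in $u$. This justifies the differentiations and integrations by parts below.

The Gamma law satisfies $\mathbb E[\xi\psi(\xi)]=\mathbb E[(1+\xi/\sqrt a)\psi'(\xi)]$. Hence
$$\frac{\partial H}{\partial u_j}=\mathbb E[\xi_j\rho(Z)]=u_j\,\mathbb E\big[(1+\xi_j/\sqrt a)\,\rho'(Z)\big].$$
Since $\mathbb E\rho'(Z)=\mathbb E\rho(Z)^2$,
$$\frac{\partial N}{\partial(u_j^2)}=N(u)\,\mathbb E\rho(Z)^2+\frac{N(u)}{\sqrt a}\,\mathbb E[\xi_j\rho'(Z)].\tag{4}$$

For $\xi$ itself, the corresponding function is $\rho_0(\xi)=\sqrt a\,(G-a+1)/G$, with $\rho_0'(\xi)=a(a-1)/G^2$. We have $\mathbb E\rho_0=0$ and $\mathbb E\rho_0^2=a/(a-2)$. For $a\ge10$, we have $\mathbb EG^{-8}=O(a^{-8})$ and $\mathbb E(G-a+1)^8=O(a^4)$. So $\mathbb E\rho_0^4$ and $\mathbb E\rho_0'^2$ are bounded by absolute constants.

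Put $S=\sum_ju_j\rho_0(\xi_j)$. Translating $(\xi_j)$ by $tu$ translates $Z$ by $t$. Differentiating the joint density in $t$, once and then twice, gives
$$\rho(Z)=\mathbb E[S\mid Z],\qquad\frac{p''}{p}(Z)=\mathbb E\Big[S^2-\sum_ju_j^2\rho_0'(\xi_j)\,\Big|\,Z\Big].$$
By F1, the first term of (4) lies in $[1,a/(a-2)]$. Since $\rho'=\rho^2-p''/p$, we also have $\|\rho'(Z)\|_{L^2}\le2\|S\|_{L^4}^2+\|\rho_0'\|_{L^2}=O(1)$. Cauchy–Schwarz now gives (3). ∎

**Proof of Lemma 4.** Fix $k,r$ and $\eta\in(0,1-\epsilon)$. Draw independent copies $W^1,\dots,W^m$ of $W$. Use one anchor symbol for each class, together with symbols $0,1,\dots,m$. In a Euclidean input space, replace the symbols by disjoint unit cubes.

Class $y$ gives mass $\epsilon$ to its anchor, mass $(1-\epsilon-\eta)kW^i_y/m$ to each symbol $i\ge1$, and the remainder to symbol 0. All remainders are nonnegative with probability tending to 1 as $m\to\infty$. In that case A.1 holds, $w(i)=W^i$, and $p_0(i)=(1-\epsilon-\eta)/m$.

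The learner's input is a function of $\mathcal D=(Q,Q^\top W^1,\dots,Q^\top W^m)$. This includes the masses of symbol 0, which are determined by normalization. Extend the learner arbitrarily to invalid inputs. Given $\mathcal D$ and the learner's randomness, the $W^i$ are independent, and the law of $W^i$ depends only on $(Q,Q^\top W^i)$. Hoeffding's lemma, applied to the maximum over $k!$ permutations, gives
$$\mathbb E\max_\pi\frac1m\sum_iW^i_{\pi(c(i))}\le\mathbb E\max_y\mathbb E[W_y\mid Q,Q^\top W]+\sqrt{\frac{\log k!}{2m}}.$$
The other symbols contribute nonnegative excess risk. Let $m\to\infty$ and then $\eta\to0$. ∎

**Proof of Lemma 5.** Take a feasible $u^0\ne0$ with $u_1^0>\Phi_a(R)-\eta$. All its entries are positive, by (1). Let $m$ be the multiplicity of its largest entry. Lower these $m$ entries to a common value that still exceeds both $u^0_{m+1}$ and $\Phi_a(R)-\eta$, and call the result $u'$.

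By Lemma 1(2), $s=H(u^0)-H(u')>0$. Hence $H(u')-H(\sigma^tu')\le tR-s$ for $t\ge m$. The increments
$$H(\sigma^{j-1}u')-H(\sigma^ju')=I\Big(\xi_j;\sum_{i\ge j}u_i'\xi_i\Big)$$
are nondecreasing for $j\le m$, by data processing. So for $t<m$ the difference is at most $(t/m)(mR-s)$. Thus $H(u')-H(\sigma^tu')\le tR-s/m$ for all $t\ge1$.

Now put $u_j=\max\{u_j',\tau e^{-Rj/2}\}$. For small $\tau>0$, its sum is below 1, and Lemma 1(2,3) gives $H(\sigma^tu)>H(u)-tR$ for all $t\ge1$. For $t$ beyond some $t_0$, and all $J>t$,
$$H(u_{t+1},\dots,u_J)\ge h(\xi)+\log u_{t+1}\ge H(u)-3Rt/4.$$
The finitely many $t\le t_0$ are handled by the strict inequalities and by continuity as $J\to\infty$. ∎

## B Proof of Theorem 1

Write $Q_{yd}=G_{yd}/S_d$, where the $G_{yd}$ are independent $\mathrm{Gamma}(a,1)$ variables and $S_d=\sum_yG_{yd}$. Let $G_y\in\mathbb R^r$ be row $y$, and put
$$z_y=(G_y-a\mathbf 1)/\sqrt a,\qquad z(u)=\sum_yu_yz_y.$$
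For fixed $u$, the coordinates of $z(u)$ are independent copies of $Z(u)$. "With high probability" means with probability $1-o(1)$, uniformly over the class conditionals and the test input.

### B.1 Upper bound

**Step 0: constants.** The upper bound on $\Phi_a$ in Theorem 2 does not use Theorem 1, and it shows that $\Phi_a(R)<1$. Fix $\eta>0$ with $\theta=\Phi_a(R)+\eta<1$.

Every element of the compact set $\{u\in\mathcal K:u_1\ge\theta\}$ violates (1). By continuity and a finite subcover, there are $T$ and $\kappa>0$ such that each such $u$ has some $1\le t\le T$ with
$$N(\sigma^tu)+\kappa<e^{-2(R+2\kappa)t}N(u).\tag{5}$$
Compactness and Lemma 1(2,3) also give $c_\eta>0$ such that
$$N(b,u_1,u_2,\dots)-N(b',u_1,u_2,\dots)\ge c_\eta\tag{6}$$
whenever $u\in\mathcal K$, $b\le1$ and $0\le b'\le b-\eta$.

Choose $\gamma\le0.01$ with $8\gamma<\kappa$ and $20\gamma<\min\{c_\eta,\nu_a\eta^2\}$. For $|u'|\le1$, the definition of $H_\gamma$ gives
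$$H_\gamma(u)\le H_\gamma(u')+7\gamma\ \Longrightarrow\ N(u)-N(u')\le e^{14\gamma}(1+\gamma^2)-1\le20\gamma.\tag{7}$$

Fix $\Psi$ as in (2), and choose $\delta$ last. The constants in $O(\delta)$ below depend only on $a,R,T$. We take $\delta$ small enough that these errors change $\ell$ by at most $\gamma$. We also require that a perturbation of norm $\delta$ changes $H_\gamma$ by at most $\gamma$ on the ball $|u|\le T+1$.

**Step 1: the discriminator.** Since $\log k=O(r)$, the Chernoff bound for Gamma variables gives constants $0<c_0<C_0$ such that, with high probability, $c_0\le\bar G_y/a\le C_0$ for all $y$. By Chebyshev's inequality, $|S_d/(ak)-1|\le k^{-1/4}$ for all $d$ with high probability. Call the intersection of these events $\Omega$.

Let $g(x)=\sum_yw_y(x)G_y/a$. Then $p_d(x)=p_0(x)\,g(x)_d\,ak/S_d$, and the entries of $rf(x)$ are at most $r$. Hence, on $\Omega$ and uniformly in $x$,
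$$\frac{c_0}2\le\frac{q(x)}{p_0(x)}\le2C_0,\qquad v(x)=\sqrt a\Big(\frac g{\bar g}-\mathbf 1\Big)+o(1)=\frac{z-\bar z\mathbf 1}{1+\bar z/\sqrt a}+o(1),\tag{8}$$
where $g=g(x)$ and $z=z(w(x))$.

On $\Omega$, we may therefore generate the sample of Algorithm 1 by thinning a Poisson process of *proposals*. This process has intensity $2C_0k\sqrt r\,p_0$ and is independent of $G$. With high probability it has at most $kr$ points.

**Step 2: the prototypes.** For a proposal $x_i$, let $y_i$ maximize $w_y(x_i)$. Call $x_i$ *typical* if
$$\big|\|v(x_i)\|^2-|w(x_i)|^2\big|\le\delta\quad\text{and}\quad\|v(x_i)-z_{y_i}\|\le|w(x_i)-e_{y_i}|+\delta.$$
Apply Chebyshev's inequality to the mean of $z(w(x_i))$ and to the squared norms of $z(w(x_i))$ and $z(w(x_i)-e_{y_i})$. With (8), this shows that the probability that $\Omega$ holds and a given proposal is atypical is $O(1/r)$.

A typical prototype satisfies $w_{y_i}(x_i)\ge|w(x_i)|^2\ge1-2\delta$, and so
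$$\|v(x_i)-z_{y_i}\|\le5\delta.\tag{9}$$
By separation, typical prototypes have distinct classes $y_i$. Choose a permutation $\pi$ that sends the label of each labeled typical prototype to $y_i$. It does not depend on the test input.

The number of prototypes exceeds $k$ by at most the number of atypical proposals, whose expectation on $\Omega$ is $O(k/\sqrt r)$. The minimization in Algorithm 2 ignores labels. So the prototype it selects is unlabeled with probability $o(1)$.

**Step 3: prototypes relative to a test input.** Fix $x$, write $w=w(x)$, and suppose that $w_{y^*}=\max_yw_y\ge\theta$. Let $\mathcal Y_x=\{y:w_y\ge\delta^2\}$. This set has at most $\delta^{-2}$ elements and contains $y^*$. The part of $w$ outside it has Euclidean norm at most $\delta$.

With high probability, $\|v(x)-z(w)\|\le\delta$. Also with high probability, $\|G_y/a\|\le2$ for all $y\in\mathcal Y_x$, and $\|z_y-z_{y'}\|\ge1$ for all distinct $y,y'\in\mathcal Y_x$.

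Call a proposal *heavy* if $\sum_{y\in\mathcal Y_x}w_y(x_i)>2\delta$, and *light* otherwise. Since $\mathbb E_{p_0}w_y=1/k$, Markov's inequality bounds the expected number of heavy proposals by $O(\sqrt r)$. With high probability they are all typical. The following statements then hold with high probability.

(a) *Heavy prototypes have distinct classes $y_i\in\mathcal Y_x$ and satisfy (9).* Indeed, their posterior mass outside $y_i$ is at most $2\delta$.

(b) *Each $y\in\mathcal Y_x$ has a prototype whose representation is within $11\delta$ of $z_y$, and these prototypes are distinct.* Since $q(A_y)\ge c_0\epsilon/(2k)$, some point of $A_y$ is sampled. It is heavy, hence typical, hence kept, and its representation is within $\delta$ of $z_y$. Maximality supplies the prototype. Distinctness follows from $\|z_y-z_{y'}\|\ge1$.

(c) *Let $\mathcal F$ be generated by the proposals and the rows $G_y$ with $y\notin\mathcal Y_x$. Each light proposal has an $\mathcal F$-measurable vector $v_i^\circ$ such that $\|v(x_i)-v_i^\circ\|=O(\delta)$ if it is a prototype.*

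To prove (c), split $g=g(x_i)$ as $g'+g^\circ$, where $g'$ collects the classes in $\mathcal Y_x$. Set $v_i^\circ=\sqrt a(g^\circ/\bar g^\circ-\mathbf 1)$. We have $\|g'\|\le4\delta$ and $\rho:=\bar g'/\bar g\le4\delta/c_0$. The length test and (8) give $\|g/\bar g\|\le3$. The claim follows from
$$\frac{g^\circ}{\bar g^\circ}-\frac g{\bar g}=\frac{\rho g-g'}{(1-\rho)\bar g}.$$

**Step 4: good descriptions exist.** Let $w^S$ be $w$ with its entries in $S$ set to zero, and define
$$m^*=\min_{S\subseteq\mathcal Y_x,\ |S|\le T}\big\{H_\gamma(w^S)+(R+\kappa)|S|\big\}.$$
For a minimizing $S$, use the prototypes from (b), with coefficients $w_y$ rounded to the grid. The residual is within $O(\delta)$ of $z(w^S)$. By (2) and Chebyshev's inequality, the minimum cost is at most $m^*+3\gamma$ with high probability.

Apply (5) to the decreasing rearrangement of $w$, and intersect the $t$ largest classes with $\mathcal Y_x$. The intersection changes $H_\gamma$ by at most $\gamma$. Since $\gamma^2\le\kappa$, we obtain
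$$m^*\le H(w)-\kappa+\gamma.\tag{10}$$

**Step 5: spurious descriptions are long.** Consider a list with $s$ light prototypes and with heavy prototypes of classes $S\subseteq\mathcal Y_x$. Let $\beta\in\mathbb R^k$ contain the heavy coefficients on $S$ and zeros elsewhere. Let $u$ be the restriction of $w-\beta$ to $\mathcal Y_x$. By (a) and (c), the residual is within $O(\delta)$ of $z(u)+b$, where
$$b=\sum_{y\notin\mathcal Y_x}w_yz_y-\sum_{i\text{ light}}\beta_iv_i^\circ.$$
There are $O(1)$ possibilities for $u$. Letting the light elements range over all light proposals, $b$ belongs to an $\mathcal F$-measurable collection of $O((kr)^s)$ vectors. Each $z(u)$ is independent of $\mathcal F$.

For $u\ne0$, let $p_u$ be the density of $Z(u)$. By F3, with high probability,
$$-\frac1r\sum_d\log p_u(z(u)_d)\ge H(u)-\gamma$$
for all the possible $u$. For fixed $u$, $b$ and $\varphi\in\Psi$, the ratio
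$$\prod_d\frac{e^{-\varphi(z(u)_d+b_d)}}{p_u(z(u)_d)}$$
has conditional expectation at most 1 given $\mathcal F$. It exceeds $e^{r(sR+\gamma)}$ with probability at most $e^{-r(sR+\gamma)}$. Since $kr=e^{r(R+o(1))}$ and $s\le T$, a union bound shows that, with high probability, simultaneously for all choices,
$$\ell(z(u)+b)\ge H_\gamma(u)-sR-2\gamma.$$
The floor in $\ell$ covers the case $H(u)<\log\gamma$, including $u=0$.

Now account for the $O(\delta)$ error and for $|u-(w-\beta)|\le\delta$. Every list has cost at least
$$H_\gamma(w-\beta)+(R+\kappa)|S|+\kappa s-4\gamma.$$

**Step 6: the selected class.** By Steps 4 and 5, a minimizing list satisfies
$$H_\gamma(w-\beta)+(R+\kappa)|S|+\kappa s\le m^*+7\gamma.\tag{11}$$
Lemma 1(1) gives
$$N(w-\beta)\ge N(w^S)+\nu_a\sum_{y\in S}(w_y-\beta_y)^2.\tag{12}$$
In particular, $H_\gamma(w-\beta)\ge H_\gamma(w^S)$. We draw four conclusions.

- By the definition of $m^*$, we have $\kappa s\le7\gamma$, so $s=0$.
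- By (10) and $8\gamma<\kappa$, the set $S$ is nonempty.
- By (11), $H_\gamma(w-\beta)\le H_\gamma(w^S)+7\gamma$. Then (7) and (12) give $|\beta_y-w_y|\le\eta$ on $S$.
- If $y^*\notin S$, exchange any $y\in S$ for $y^*$ to obtain $S'$. By (11), $H_\gamma(w^S)\le H_\gamma(w^{S'})+7\gamma$. Then (6) and (7) force $w_y>w_{y^*}-\eta$.

So, with high probability, the prototype with the largest coefficient is typical and labeled, and its class has posterior at least $w_{y^*}-3\eta$.

Inputs with $\max_yw_y(x)<\theta$ are not anchors. They have $p_0$-mass at most $1-\epsilon$, and each incurs loss at most $\theta$. Integrating over $x$ gives
$$\mathbb E\,\mathcal E(c)\le(1-\epsilon)\Phi_a(R)+4\eta+o(1).$$
Since $\eta$ is arbitrary, the upper bound follows.

### B.2 Lower bound

**Step 1: the prior.** Take $u$ and $R'$ from Lemma 5. Put $J=3r$ and $n=\lfloor(k-r)/(J+1)\rfloor$, so that $\log n=r(R+o(1))$.

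Choose uniformly at random disjoint pools $C_0,\dots,C_J$ of $n$ classes each, and $r$ further classes $b_1,\dots,b_r$. Independently draw $Y_j$ uniformly from $C_j$ for $1\le j\le J$, and draw $U_1,\dots,U_r$ uniformly from $[0,1]$.

Let $W$ give mass $u_j$ to $Y_j$ and mass $U_i/k$ to $b_i$, and spread the remainder evenly over $C_0$. For large $k$, this is a probability vector with $\mathbb EW_y=1/k$ and $\max_yW_y\ge u_1$. The small masses $U_i/k$ prevent the learner from exploiting infinite precision.

Reveal $G$, the pools and the $b_i$. Let $\zeta$ be the average of $z_y$ over $C_0$. Then $Q^\top W$ is a function of the revealed data and of
$$X=\sum_{j\le J}u_jz_{Y_j}+E,\qquad E=\frac1k\sum_{i\le r}U_i(z_{b_i}-\zeta).$$
We will show that, for each fixed $i$, the best probability of guessing $Y_i$ tends to 0.

**Step 2: smoothing and a typical set.** Given $\zeta$, the vectors $z_{b_i}-\zeta$ are independent, and their projections on unit vectors have densities at most 1 by F2. So each is within Euclidean distance $1/k$ of the span of its predecessors with probability at most $2/k$. With high probability, their determinant is therefore at least $k^{-r}$ in absolute value, and their entries are at most $k^{1/4}$ in absolute value.

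Condition on such vectors for the rest of the proof. Then $E$ has a density $\psi\le k^{2r}$, and $\|E\|=o(1)$. The rows in $C_1,\dots,C_J$ keep their original law.

Set $s=\gamma=\min\{1,(R-R')/10\}$. Take $\varphi$ from Lemma 1(4), and let
$$B=\Big\{x\in\mathbb R^r:\frac1r\sum_d\varphi(x_d)\le H(u)+2\gamma\Big\}.$$
Since $\int e^{-\varphi}=1$, we have $\operatorname{vol}B\le e^{r(H(u)+2\gamma)}$. Since $\varphi$ is Lipschitz and $J\to\infty$, Chebyshev's inequality gives $\mathbb P(X\in B)\to1$.

**Step 3: a fractional moment.** Given $G$, let $p$ be the density of $X'=X-u_iz_{Y_i}$, which is independent of $Y_i$. A guessing rule has disjoint decision regions $D_y$. By Hölder's inequality and concavity,
$$\mathbb P(\hat y=Y_i,X\in B\mid G)=\frac1n\sum_{y\in C_i}\int_{D_y\cap B}p(x-u_iz_y)\,dx\le\Big(\frac{\operatorname{vol}B}n\Big)^{s/(1+s)}\|p\|_{L^{1+s}}.$$
Let $P=\mathbb P(\hat y=Y_i,X\in B)$. Jensen's inequality gives
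$$P^{1+s}\le(\operatorname{vol}B/n)^s\ \mathbb E\,p(X')^s.$$

Now $p(X')$ is the average of $\psi(X'-\sum_{j\ne i}u_jz_{y_j})$ over the $n^{J-1}$ tuples with $y_j\in C_j$. Group these tuples by $A=\{i\}\cup\{j\ne i:y_j=Y_j\}$. Let $X_A=\sum_{j\in[J]\setminus A}u_jz_{Y_j}+E$, and let $p_A$ be its density with the rows averaged out.

Condition on the $Y_j$, their rows and $E$. Where a tuple disagrees with $(Y_j)$, it uses fresh independent rows. So group $A$ has conditional expectation at most $n^{-(|A|-1)}p_A(X_A)$. Concavity and subadditivity of $x\mapsto x^s$ yield
$$P^{1+s}\le\sum_{A\ni i}n^{-s|A|}(\operatorname{vol}B)^s\int p_A^{1+s}.\tag{13}$$

**Step 4: summing over overlaps.** Let $|A|=t<J$. The remaining weights, in decreasing order, dominate $(u_{t+1},\dots,u_J)$. Convolution with $\psi$ does not increase the $L^{1+s}$ norm. So independence of the coordinates, F3, Lemma 1(2) and Lemma 5 give
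$$\int p_A^{1+s}\le\exp\big\{-sr\,(H(u)-tR'-s/2)\big\}.$$
For large $k$, the corresponding term in (13) is at most
$$\exp\big\{s\,[-t\log n+rtR'+r(2\gamma+s/2)]\big\}\le e^{-srt(R-R')/2}.$$
There are at most $(3r)^t$ sets of size $t$, so these terms sum to $o(1)$.

For $A=[J]$, we have $p_A=\psi$. That term is at most $n^{-3rs}k^{2rs}e^{O(r)}=o(1)$. Hence $P\to0$, uniformly over guessing rules.

For every fixed $j_0$ it follows that
$$\mathbb EW_{\hat y}\le\sum_{i\le j_0}\mathbb P(\hat y=Y_i)+\max\{u_{j_0},1/n\}\le u_{j_0}+o(1).$$
Since $u_{j_0}\to0$, we get $\sup_{\hat y}\mathbb EW_{\hat y}\to0$. Lemma 4 now gives $\liminf\mathcal E^*_{k,r}\ge(1-\epsilon)(\Phi_a(R)-\eta)$, even when $Q$ is revealed. Let $\eta\to0$. ∎

## C Proof of Theorem 3

Let $\lambda=e^{-R/4}$ and $\theta=1-\lambda$. Draw $Y$ and $Y_j',Y_j''$ ($j\ge1$) independently and uniformly from $[k]$. Define
$$W'=\theta e_Y+\theta\sum_{j\ge1}\lambda^je_{Y_j'},\qquad W''=\theta e_Y+\theta\sum_{j\ge1}\lambda^je_{Y_j''},\qquad W=\frac{W'+W''}2.$$

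Fix $Q$, and let $X=Q^\top W'\in[0,1]^r$. Then $X=\theta Q^\top e_Y+\lambda\tilde X$, where $\tilde X$ has the law of $X$ and is independent of $Y$. For an independent standard Gaussian vector $U$, put $F(s)=h(X+sU)-h(sU)$. The decomposition of $X$ and the Gaussian entropy bound give
$$I(Y;X+sU)=F(s)-F(s/\lambda),\qquad0\le F(s)\le\tfrac r2\log(1+s^{-2}).$$
Sum the identity over $s=\lambda,\dots,\lambda^J$ and divide by $J$. Letting $J\to\infty$ gives $\liminf_{s\to0}I(Y;X+sU)\le r\log(1/\lambda)$. By lower semicontinuity of mutual information, $I(Y;X)\le rR/4$.

The vectors $Q^\top W'$ and $Q^\top W''$ are independent given $Y$. Hence
$$I(Y;Q^\top W)\le rR/2=(\tfrac12+o(1))\log k.$$
By Fano's inequality, every rule has $\mathbb P(\hat y\ne Y)\ge\frac12-o(1)$, uniformly in $Q$.

For fixed $J$, the labels $Y,Y_j',Y_j''$ with $j\le J$ are distinct with probability $1-o(1)$. On that event $W_Y\ge\theta$, and every other entry is at most $\theta/2+\lambda^J$. Applying Lemma 4 and then letting $J\to\infty$,
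$$\liminf\mathcal E^*_{k,r}\ge(1-\epsilon)\,\frac{1-e^{-R/4}}4\ge(1-\epsilon)\,\frac{1-e^{-R}}{16}.\qquad∎$$
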